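\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proofoutline}{\begin{proof}[Proof Outline]}{\end{proof}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Computational Price of Gaussian Process Level Set Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level set of a function drawn from a Gaussian Process (GP) prior can be estimated from $n$ noisy queries with error $\sqrt{D\gamma_n/n}$, up to logarithms, where $D$ is the dimension and $\gamma_n$ is the maximum information gain. The known algorithms with this guarantee spend time exponential in $D$ on choosing their queries. It is shown, under standard complexity hypotheses, that no polynomial time rule has the guarantee. This holds for the squared exponential kernel with a known length-scale matrix, and even if unlimited time is allowed for processing the data. On a cube with one linear constraint, polynomially many queries can give vanishing error, yet under the planted clique conjecture every polynomial time rule leaves a diverging error. On the cube itself, under randomized Gap-ETH, such rules leave an error $\Omega(\sqrt D)$ at budgets for which the guarantee is exponentially small. For Mat\'ern kernels of smoothness $\nu$, a multiscale algorithm is given which chooses its queries in time polynomial in $D$ and nearly linear in $n$. It meets the guarantee on every polytope up to a factor $D^{3\lceil\nu\rceil}$ and logarithms. Under the planted clique conjecture, this exponent must grow linearly in $\nu$.
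\end{abstract}

\section{Introduction}

Let $f$ be a real function on a search space $\X\subset[0,1]^D$. A query at $x\in\X$ returns
\[
y=f(x)+\eta,\qquad \eta\sim N(0,\sigma^2),
\]
with independent noise. After at most $n$ adaptively chosen queries, we must report an estimate $\hat S_\tau$ of $S_\tau=\{x\in\X: f(x)\ge\tau\}$. Its loss is the largest margin by which a point is misclassified,
\[
\LL=\sup_{x\in \hat S_\tau\triangle S_\tau}|f(x)-\tau| .
\]

Shekhar and Javidi (2019) gave two algorithms for this problem under a GP prior. The first has an \emph{information-type} bound on $\LL$, which benefits from the full smoothness of the prior, but its cost can be exponential in the dimension. The second costs only $\Oh(n^4+Dn)$. It has a \emph{dimension-type} bound, which uses no smoothness beyond Lipschitz continuity, and they point out that the information-type bound is no longer obtained.

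In this paper we ask whether one algorithm can have both the low cost and the information-type bound. There is reason to hope so. In contrast to Bayesian Optimization, the task never requires a nonconvex function to be maximized, since thresholding the posterior mean is easy once the data are available. We show that collecting the data is itself computationally hard, and that the price of doing it efficiently is governed by the smoothness of the kernel.

\subsection{Related Work}

Bryan et al.\ (2005) introduced the straddle rule for choosing queries. Gotovos et al.\ (2013) and Bogunovic et al.\ (2016) proved bounds in terms of $\gamma_n$, following the analysis of Srinivas et al.\ (2012). Later guarantees include those of Mason et al.\ (2022) and Inatsu et al.\ (2024). These methods either enumerate a finite search space or optimize an acquisition function globally. The high dimensional method of Ngo et al.\ (2026) is analyzed under the assumption that this optimization succeeds up to a constant factor.

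When $D$ is treated as a constant, more is known. Salgia et al.\ (2021) obtain regret bounds in terms of $\gamma_n$ for a tree-based method whose cost is a fixed power of $n$. Bachoc et al.\ (2021) approximate level sets by combining bisection with local approximation. Janz et al.\ (2026) determine the order of $\gamma_n$ for the standard kernels. We require both the cost and the constants in the error bound to be polynomial in $D$.

Finding an exactly optimal GP design is NP-hard (Ko et al., 1995), and so is maximizing the upper confidence bound in linear bandits (Dani et al., 2008). Neither fact prevents good error bounds. Greedy design works on an explicit finite set, and Dani et al.\ give an efficient variant which loses a factor $\sqrt D$. Jiang et al.\ (2017) prove a lower bound against all efficient policies for active search, with a specially constructed discrete prior accessed through an oracle. We know of no earlier lower bound against all efficient query rules for GP level set estimation.

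Our reductions build on the hardness of maximizing a norm over a polytope (Bodlaender et al., 1990; Bri\"et et al., 2017), and on the link between planted cliques and sparse eigenvalues (Berthet and Rigollet, 2013; Koiran and Zouzias, 2014). These results make some points hard to find. We must also keep $\gamma_n$ small, and prevent the algorithm from extrapolating to the points it cannot find.

\subsection{Contributions}

\begin{itemize}
\item For the squared exponential (SE) kernel, we show that polynomial sample complexity does not imply polynomial time. On a cube with one linear constraint, a fixed polynomial number of queries can suffice, while every efficient algorithm fails with any polynomial budget (Theorem~\ref{thm:clique}).

\item We show that the information-type bound is out of reach even on $[0,1]^D$, under a worst-case hypothesis (Theorem~\ref{thm:cube}). The hard instances satisfy the assumptions of Shekhar and Javidi (2019). Thus the trade-off between their two algorithms cannot be removed, unless the constants in the error bound are allowed to be exponential in $D$.

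\item For Mat\'ern kernels, we give an efficient multiscale algorithm for every polytope and every length-scale matrix (Theorem~\ref{thm:alg}). Up to logarithms, the factor that must be lost by running in polynomial time lies between $D^{\nu/25-1/2}$ and $D^{3\lceil\nu\rceil}$.
\end{itemize}

\section{Preliminaries}

The function $f$ is a sample from $GP(0,k)$, where
\[
k(x,x')=\kappa\big(\|A(x-x')\|\big)
\]
and $A$ is a known $d\times D$ matrix with $d\le D$. Non-diagonal matrices and polytope domains both arise in models based on linear embeddings (Garnett et al., 2014; Letham et al., 2020). Both kernel families that we study have the form
\[
\kappa(u)=\E\, e^{-Tu^2/2}.
\]
The SE kernel has $T=1$. The Mat\'ern kernel has $T=\nu/G$ with $G\sim\mathrm{Gamma}(\nu,1)$. In the Mat\'ern case,
\begin{equation}\label{eq:tail}
ct^{-\nu}\le \Pr(T\ge t)\le Ct^{-\nu}\quad(t\ge1),\qquad
\E\min\{1,(Tu^2)^a\}\le C_a u^{2\nu}\quad(a>\nu,\ u>0),
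\end{equation}
where the second statement follows by integrating the first. In both cases all negative moments of $T$ are finite, so $\kappa$ decays faster than every power.

The numbers $\sigma>0$, $\tau$ and $\nu>0$ are fixed rationals. Constants $c,C$ may depend on them, but never on $\X$, $A$, $D$ or $n$. We write $\mu_n$ and $\sigma_n^2$ for the posterior mean and variance after all the queries.

\begin{definition}
The \emph{maximum information gain} is
\[
\gamma_n=\max_{x_1,\dots,x_n\in\X}\tfrac12\log\det(I+\sigma^{-2}K),\qquad K=\big(k(x_s,x_t)\big)_{s,t\le n}.
\]
For a confidence level $\delta$ we set $L=2+\sum_{i,j}|A_{ij}|$ and $\beta=\sqrt{D\log(nL)+\log(1/\delta)}$.
\end{definition}

The following facts are standard; see Srinivas et al.\ (2012) for (b) and Janz et al.\ (2026) for bounds of type (c). Appendix~\ref{app:basic} proves them in the form we need.

\begin{lemma}\label{lem:basic}
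\leavevmode
\begin{enumerate}
\item[(a)] Suppose the queries are fixed in advance and $\sup_x\sigma_n(x)\le s$, where $s\ge c/\sqrt n$. Then $\hat S_\tau=\{\mu_n\ge\tau\}$ has $\LL\le C\beta s$ with probability at least $1-\delta$.
\item[(b)] Always querying a point of largest posterior variance gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:info}
\LL\le C\beta\sqrt{\gamma_n/n}.
\end{equation}
\item[(c)] Let $g$ be any centered process with covariance $k$. Let $g_1$ be a random element of a fixed space of functions of dimension $s$, with $\E(g(x)-g_1(x))^2\le\epsilon$ on $\X$. Then $\gamma_n\le C(s\log(2n)+n\epsilon)$.
\end{enumerate}
\end{lemma}

We call \eqref{eq:info} the information-type bound.

\section{Main Results}

Section~\ref{sec:assume} fixes the model of computation and Section~\ref{sec:outline} explains the ideas. The algorithm is in Section~\ref{sec:alg} and the lower bounds are in Section~\ref{sec:lower}.

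\subsection{Assumptions}\label{sec:assume}

An \emph{instance} consists of a nonempty polytope $\X\subset[0,1]^D$ given by rational inequalities, a rational matrix $A$, and a budget $n$. An algorithm is a randomized Turing machine which receives the instance, submits rational points of $\X$, and reads leading binary digits of the answers.

\begin{definition}
An algorithm is \emph{efficient} if it chooses all its queries in time polynomial in $n$ and in the bit length of $(\X,A)$. The estimate $\hat S_\tau$ may be an arbitrary measurable function of the exact data.
\end{definition}

The upper bound is unconditional. Each lower bound uses one of the following hypotheses.

\begin{enumerate}
\item[\textbf{H1}] (Planted clique; Jerrum, 1992; Brennan and Bresler, 2020.) No randomized polynomial time test has both of the following properties. It accepts the random graph $G(2N,1/2)$ with probability $o(1)$. For all large $N$, it accepts with probability at least $1/20$ after a clique is planted on $2\lceil N^{0.4}\rceil$ random vertices.

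\item[\textbf{H2}] (Randomized Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017.) For some $\varepsilon,c_0>0$, no randomized algorithm with time $\Oh(2^{c_0m})$ and error at most $1/3$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\varepsilon m$ clauses.
\end{enumerate}

\begin{remark}
The hard problem is encoded only in the matrix $A$. The function $f$ is drawn from the prior, and the algorithm knows this prior exactly.
\end{remark}

\subsection{General Outline}\label{sec:outline}

The prior is an isotropic GP on the convex set $A\X$.
\begin{itemize}
\item Linear programming reveals the shape of $A\X$ at each scale, up to a factor polynomial in $D$.
\item For a Mat\'ern kernel, misjudging distances by a factor $R$ costs a factor $R^\nu$ in the error. This leads to the algorithm.
\item Finer information about $A\X$ can be hard to compute. The set may contain long vectors although an efficient algorithm finds only short ones.
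\item An accurate algorithm must then query a long vector. We can simulate the GP ourselves, so running the algorithm would solve the hard problem.
\end{itemize}

\subsection{Algorithm for Mat\'ern kernels}\label{sec:alg}

The tree of partitions used by Shekhar and Javidi (2019) splits a cell along its longest side. We measure the sides in the coordinates $Ax$, and we \emph{discard a thin slab at every split}. This keeps the leaves separated, so their number certifies a lower bound on $\gamma_n$ with no loss exponential in $D$.

Fix a scale $h\le1$. The root is $\X$. For a cell $P$, compute the range of each coordinate $(Ax)_i$ over $P$. If all the ranges have length at most $8h$, then $P$ is a leaf. Otherwise, take a coordinate $i$ with the longest range, and let $a$ be the largest multiple of $h$ not exceeding its midpoint. The children of $P$ are
\[
P\cap\{(Ax)_i\le a\}\qquad\text{and}\qquad P\cap\{(Ax)_i\ge a+h\}.
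\]

\begin{lemma}\label{lem:tree}
Let $\ell=\lceil\log_2(L/h)\rceil$, and let $Z$ contain one point from each leaf.
\begin{itemize}
\item All cells are nonempty, and the depth of the tree is at most $D\ell$.
\item Distinct $z,z'\in Z$ satisfy $\|A(z-z')\|\ge h$.
\item The polytopes $\mathcal N_z=\{x\in\X:\|A(x-z)\|_\infty\le 11D\ell h\}$, $z\in Z$, cover $\X$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a split of a range $[l,u]$ of length $W>8h$. Both $a-l$ and $u-a-h$ lie in $[3W/8,W/2]$. So both children are nonempty and the range is at least halved. Ranges start with length at most $L$ and never grow. Hence each coordinate is split at most $\ell$ times along a path.

Two leaves lie on opposite sides of the slab discarded at their last common ancestor. This proves the second statement.

Suppose $x\in P$ lies in the discarded slab. Move $x$ toward a minimizer of $(Ax)_i$ over $P$, until $(Ax)_i=a$. By convexity the new point is in the first child. We have travelled at most a fraction $h/(3W/8)$ of the segment. Since $W$ is the longest range, $Ax$ has moved by at most $3h$ in the sup norm. Any $x\in\X$ therefore reaches a leaf after a total displacement of at most $3D\ell h$. It is then within $8h$ of that leaf's point of $Z$.
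\end{proof}

A \emph{spanner} of a polytope is an affinely independent set of its vertices $v_0,\dots,v_p$ such that every point of the polytope equals $\sum_i\lambda_iv_i$ with $\sum_i\lambda_i=1$ and $|\lambda_i|\le2$. One can be computed with polynomially many linear programs. This is the 2-approximate barycentric spanner of Awerbuch and Kleinberg (2008), applied to the vectors $(1,x)$ within their span.

Algorithm~\ref{alg} uses the parameters $r=\lceil\nu\rceil$, $Q=(D+1)^r$ and $q_j=2^{\lfloor2\nu j\rfloor}$.

\begin{algorithm}[ht]
\caption{Level set estimation with separated cells}\label{alg}
\KwIn{$\X$, $A$, $n$}
$Z\leftarrow\emptyset$\;
\For{$j=0,1,2,\dots$}{
grow the tree at scale $h=2^{-j}$, depth first\;
leave the loop as soon as more than $n/(Qq_j)$ leaves appear\;
$j^*\leftarrow j$; $Z\leftarrow$ one vertex from each leaf\;
}
\For{$z\in Z$}{
compute a spanner $v_0,\dots,v_p$ of $\mathcal N_z$ at scale $2^{-j^*}$\;
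query each point $\frac1r\sum_i\alpha_iv_i$, where $\alpha\in\mathbb Z_{\ge0}^{p+1}$ and $\sum_i\alpha_i=r$, exactly $q_{j^*}$ times\;
}
\KwOut{$\hat S_\tau=\{x\in\X:\mu_n(x)\ge\tau\}$}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For the Mat\'ern kernel, Algorithm~\ref{alg} makes at most $n$ queries on every instance. It chooses them in time $n$ times a polynomial in $\log n$ and the bit length of $(\X,A)$. With probability at least $1-\delta$,
\[
\LL\le C\,D^{3\lceil\nu\rceil}\log^{3\nu/2}(nL)\cdot\beta\sqrt{\gamma_n/n}.
\]
\end{theorem}

\begin{proofoutline}
Polynomial interpolation on $\mathcal N_z$ bounds the posterior variance by $h^{2\nu}$, up to polynomial factors. At scale $h/2$ the tree has too many leaves. These leaves are separated, so $\gamma_n/n$ is at least $h^{2\nu}$, again up to polynomial factors. See Appendix~\ref{app:alg}.
\end{proofoutline}

\noindent\textbf{Comparison with existing algorithms:} For fixed $D$ and $A$ we have $\gamma_n=\Oh(n^{D/(2\nu+D)})$ (Janz et al., 2026). Theorem~\ref{thm:alg} then gives the error exponent $\nu/(2\nu+D)$. For all $\nu>1$, this exceeds the exponent $(2\nu+D)/(4\nu+D^2+5D)$ in the information-type bound of Shekhar and Javidi (2019). In fixed dimension the rate is classical. What is new is that the cost and the ratio to \eqref{eq:info} are polynomial in $D$, whatever the shape of $A\X$. This matters most when $A\X$ has few long directions, so that $\gamma_n$ is small although $D$ is large. The algorithm does not try to improve on $\gamma_n$ by concentrating its queries near the level set.

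\subsection{Lower bounds for efficient algorithms}\label{sec:lower}

Both lower bounds use the next lemma, which is proved in Appendix~\ref{app:hidden}. It places no restriction on the algorithm.

\begin{lemma}\label{lem:hidden}
Consider a sequence of instances, each with a set $\X_0\subset\X$ and random points $z_1,\dots,z_M\in\X$, where $M\to\infty$. Suppose that
\begin{equation}\label{eq:hidden}
\sup_{x_1,\dots,x_n\in\X_0}\ \E\Big[\sum_{i}\big(1-\sigma_n^2(z_i)\big)+\sum_{i\ne j}k(z_i,z_j)\Big]\to0,
\end{equation}
where $\sigma_n^2$ is computed from the queries $x_1,\dots,x_n$. Then every algorithm satisfies
\[
\Pr\big(\LL<\sqrt{\log M}\big)\le\Pr(\text{some query lies outside }\X_0)+o(1).
\]
\end{lemma}

\begin{theorem}\label{thm:clique}
Assume \textbf{H1}. Fix the SE kernel or a Mat\'ern kernel, an efficient algorithm, and an integer $b\ge1$. There is a sequence of instances with
\[
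D\to\infty,\qquad \X=\Big\{x\in[0,1]^D:\sum_ix_i\le s\Big\},\qquad L\le D^2,\qquad n=D^b,
\]
on which the algorithm has $\LL\ge c\sqrt{\log D}$ with probability at least $0.9$. On the same instances, for every integer $a\ge1$,
\begin{equation}\label{eq:gammapc}
\frac{\gamma_{D^a}}{D^a}\le
\begin{cases}
C_aD^{-2a/25}&\text{for the SE kernel,}\\
C_aD^{-2\nu/25}&\text{for the Mat\'ern kernel, if }a>\nu.
\end{cases}
\end{equation}
\end{theorem}

\begin{proofoutline}
We build $A$ from products of pairs of columns of a signed adjacency matrix. For a random graph, $A\X$ lies in a tiny ball. A planted clique turns it into a long thin needle. The needle is nearly one-dimensional, so $\gamma_n$ is small. Its far end cannot be learned from queries near the origin, and any other query reveals that a clique is present. See Appendix~\ref{app:clique}.
\end{proofoutline}

\begin{remark}
For the SE kernel, \eqref{eq:info} and \eqref{eq:gammapc} show that $D^{25}$ queries give loss $\Oh(\sqrt{\log D/D})$ on these instances. The efficient algorithm has diverging loss however large $b$ is. For the Mat\'ern kernel, take $a=b>\nu$. The loss then exceeds $\beta\sqrt{\gamma_n/n}$ by a factor $\Omega(D^{\nu/25-1/2})$, for fixed $\delta$. So the exponent in Theorem~\ref{thm:alg} has the right order as $\nu$ grows. We have not optimized the constant $25$.
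\end{remark}

\subsubsection{Hardness on the cube}

The image of a cube cannot hide a needle, because its radius can be approximated within a constant factor by semidefinite programming (see Bri\"et et al., 2017). The algorithm can therefore find vectors of length comparable to the hidden ones. Since SE sample paths are analytic, it might extrapolate from them. The next theorem shows that extrapolation is too expensive.

\begin{theorem}\label{thm:cube}
Assume \textbf{H2}, and fix an efficient algorithm for the SE kernel. There are a constant $c_*>0$, depending on the algorithm, and a sequence of instances with
\[
D\to\infty,\qquad\X=[0,1]^D,\qquad\|A\|_{\mathrm{op}}\le1,\qquad e^{c_*D}\le n\le e^D,\qquad\gamma_n\le n^{1-c_*},
\]
on which the algorithm has $\LL\ge c_*\sqrt D$ with probability at least $0.9$. The same holds if the algorithm is allowed an additional factor $2^{o(D)}$ in its running time.
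\end{theorem}

\begin{proofoutline}
We encode a formula in a linear image of the cube, whose radius is smaller by a constant factor if the formula is far from satisfiable. Each variable is represented as a product of three signs, a device from zero-knowledge proofs (Dwork et al., 1992). One satisfying assignment then yields exponentially many longest vectors.

At a point $y$, the degree of the SE features has a Poisson law with mean $\|y\|^2$. About $e^H$ features suffice for the whole domain, for an explicit $H$, and this bounds $\gamma_n$. The longest vectors are spread out enough to require almost as many features, on the exponential scale. A short query gives exponentially small weight to the features they require. Hence there is a range of budgets above $e^H$ in which long queries learn $f$ everywhere, while short queries learn almost nothing at a typical longest vector. See Appendix~\ref{app:cube}.
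\end{proofoutline}

\begin{remark}
On these instances \eqref{eq:info} is exponentially small in $D$. Making no queries at all gives loss $\Oh(\sqrt{D\log D})$, by Lemma~\ref{lem:basic}(a) with $n=s=1$. In particular, no efficient algorithm attains \eqref{eq:info} up to a factor $2^{o(D)}n^{o(1)}$. The canonical metric of the prior is at most $\|x-x'\|$, so the conditions C1 and C2 of Shekhar and Javidi (2019) hold with constants independent of $D$.
\end{remark}

\section{Conclusion and Future work}

Under the stated hypotheses, the maximum information gain can greatly overstate the accuracy of efficient query rules. For SE priors it can promise vanishing error where the error of an efficient rule diverges. For Mat\'ern priors the discrepancy is polynomial in the dimension, with degree of order $\nu$, and a tree of separated cells achieves this.

Several questions remain. Theorem~\ref{thm:cube} compares algorithms at equal budgets. We do not know whether a polynomially larger budget always closes the gap on the cube, although Theorem~\ref{thm:clique} excludes this on polytopes. The hard instances use non-diagonal matrices and give no lower bound for axis-aligned length scales. Finally, the Mat\'ern lower bound is informative only for large $\nu$, and the exact exponent for $\nu=3/2$ and $\nu=5/2$ is open.

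\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.} 74.
\item F. Bachoc, T. Cesari and S. Gerchinovitz (2021). The sample complexity of level set approximation. \emph{AISTATS}.
\item Q. Berthet and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\item H. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen (1990). Computational complexity of norm-maximization. \emph{Combinatorica} 10.
\item I. Bogunovic, J. Scarlett, A. Krause and V. Cevher (2016). Truncated variance reduction: a unified approach to Bayesian optimization and level-set estimation. \emph{NeurIPS}.
\item M. Brennan and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
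\item J. Bri\"et, O. Regev and R. Saket (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13.
\item B. Bryan et al.\ (2005). Active learning for identifying function threshold boundaries. \emph{NeurIPS}.
\item V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. \emph{COLT}.
\item I. Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
\item C. Dwork, U. Feige, J. Kilian, M. Naor and M. Safra (1992). Low communication 2-prover zero-knowledge proofs for NP. \emph{CRYPTO}.
\item R. Garnett, M. Osborne and P. Hennig (2014). Active learning of linear embeddings for Gaussian processes. \emph{UAI}.
\item A. Gotovos, N. Casati, G. Hitz and A. Krause (2013). Active learning for level set estimation. \emph{IJCAI}.
\item Y. Inatsu, S. Takeno, K. Kutsukake and I. Takeuchi (2024). Active learning for level set estimation using randomized straddle algorithms. arXiv:2408.03144.
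\item D. Janz, A. Akhavan and A. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
\item M. Jerrum (1992). Large cliques elude the Metropolis process. \emph{Random Struct. Algorithms} 3.
\item S. Jiang et al.\ (2017). Efficient nonmyopic active search. \emph{ICML}.
\item C.-W. Ko, J. Lee and M. Queyranne (1995). An exact algorithm for maximum entropy sampling. \emph{Oper. Res.} 43.
\item P. Koiran and A. Zouzias (2014). Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inf. Theory} 60.
\item B. Letham, R. Calandra, A. Rai and E. Bakshy (2020). Re-examining linear embeddings for high-dimensional Bayesian optimization. \emph{NeurIPS}.
\item P. Manurangsi and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}.
\item B. Mason et al.\ (2022). Nearly optimal algorithms for level set estimation. \emph{AISTATS}.
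\item G. Ngo, D. Phan Trong, D. Nguyen and S. Gupta (2026). High-dimensional level set estimation with trust regions and double acquisition functions. \emph{AISTATS}; arXiv:2602.12391.
\item C. Papadimitriou and M. Yannakakis (1991). Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43.
\item M. Rudelson and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61.
\item S. Salgia, S. Vakili and Q. Zhao (2021). A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. \emph{NeurIPS}.
\item S. Shekhar and T. Javidi (2019). Multiscale Gaussian process level set estimation. \emph{AISTATS}; arXiv:1902.09682.
\item N. Srinivas, A. Krause, S. Kakade and M. Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Trans. Inf. Theory} 58.
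\item H. Wendland (2004). \emph{Scattered Data Approximation}. Cambridge University Press.
\end{list}}

\appendix
\section{}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) At a misclassified point, $\tau$ lies between $f$ and $\mu_n$. Hence $\LL\le\sup|f-\mu_n|$. The process $f-\mu_n$ is centered and Gaussian with variance $\sigma_n^2\le1$, so we may assume $s\le1$.

Its increments have no more variance than those of $f$. Moreover $1-\kappa(u)\le\E\min\{1,Tu^2\}\le Cu^{2p}$, where $p=\min\{\nu/2,1\}$ for the Mat\'ern kernel and $p=1$ for SE. The set $A\X$ has diameter at most $L$. So the canonical $\epsilon$-covering number is at most $(CL/\epsilon^{1/p})^D$ for $\epsilon\le1$. Dudley's entropy bound gives $\E\sup|f-\mu_n|\le Cs\sqrt{D\log(nL)}$. The Borell--TIS inequality adds $s\sqrt{2\log(1/\delta)}$.

(b) For any queries, $\frac12\log\det(I+\sigma^{-2}K)=\frac12\sum_t\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t))$. All variances are at most one, so $\sum_t\sigma^2_{t-1}(x_t)\le C\gamma_n$. Under the stated rule, each term of this sum is at least $\sup_x\sigma_n^2(x)$. Now apply (a), noting that $\gamma_n\ge\gamma_1=\frac12\log(1+\sigma^{-2})$.

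(c) Fix $x_1,\dots,x_n$. The vector $(g_1(x_t))_t$ lies in a fixed subspace of dimension at most $s$. If $\Pi$ projects onto its orthogonal complement, then $\tr(\Pi K\Pi)=\E\|\Pi(g(x_t))_t\|^2\le n\epsilon$. By Ky Fan's principle, the eigenvalues of $K$ other than the $s$ largest sum to at most $n\epsilon$. Every eigenvalue is at most $n$. Thus $\log\det(I+\sigma^{-2}K)\le s\log(1+n/\sigma^2)+n\epsilon/\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We use two classical techniques, eigenvalue bounds from separation and local polynomial reproduction (Wendland, 2004), and keep track of their dependence on $D$.

\paragraph{Budget and time.} Each $z\in Z$ contributes $\binom{p+r}{r}\le Q$ points. So at most $|Z|Qq_{j^*}\le n$ queries are made. The first loop ends at the latest when $q_j>n$. There are therefore $\Oh(\log 2n)$ scales, and $\ell=\Oh(\log(nL))$ at each of them.

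At one scale the search visits $\Oh(n+D\ell)$ cells and solves $2d$ linear programs per cell. A cell is cut out of $\X$ by at most $2d$ further inequalities, whose right sides are multiples of $h$. All linear programs, including those for the spanners, thus have polynomial bit length.

\paragraph{Separated points force information gain.} Suppose $M\le n$ points satisfy $\|A(z-z')\|\ge h$, where $h\le1$. For $t\ge t_0=2\log(2n)/h^2$, the matrix $(e^{-t\|A(z-z')\|^2/2})$ has off-diagonal entries at most $1/(2n)$. Its eigenvalues are then at least $1/2$. For smaller $t$ it is positive semidefinite. Averaging over $T$ and using \eqref{eq:tail}, the Gram matrix of $k$ has all eigenvalues at least
\[
\lambda=c\,h^{2\nu}/\log^\nu(2n).
\]
Querying each point $\lfloor n/M\rfloor$ times shows that
\[
\gamma_n\ge\frac M2\log\big(1+\lfloor n/M\rfloor\lambda/\sigma^2\big)\ge c\min\{M,n\lambda\}.
\]
The bound $\gamma_n\ge c\min\{M,n\lambda\}$ also holds for $M>n$, by using only $n$ of the points.

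Let $h'$ be the scale at which the first loop is left. The full tree at this scale has more than $nh'^{2\nu}/Q$ leaves. By Lemma~\ref{lem:tree},
\begin{equation}\label{eq:cert}
h'^{2\nu}\le CQ\log^\nu(2n)\,\gamma_n/n.
\end{equation}

\paragraph{The posterior variance.} Suppose first that $h'<1$, and let $h=2h'=2^{-j^*}$. Fix $x\in\X$ and choose $z$ with $x\in\mathcal N_z$. Write $x=\sum_i\lambda_iv_i$ using the spanner. Put
\[
v_\alpha=\frac1r\sum_i\alpha_iv_i,\qquad w_\alpha=\prod_i\binom{r\lambda_i}{\alpha_i}.
\]
As a function of $x$, the weight $w_\alpha$ is a polynomial of degree $r$. It equals one at $v_\alpha$ and zero at the other nodes. The number of nodes is the dimension of the space of polynomials of degree at most $r$ on the affine hull of $\mathcal N_z$. Hence the signed measure $\xi=\delta_x-\sum_\alpha w_\alpha\delta_{v_\alpha}$ annihilates these polynomials. Since $|w_\alpha|\le(3r)^r$, its total variation is at most $CQ$, and $\sum_\alpha w_\alpha^2\le CQ$.

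On the support of $\xi$ we have $\|A(v-v')\|\le R:=22D^{3/2}\ell h$. For $i\le r$, every monomial of $\|A(v-v')\|^{2i}$ has degree at most $r$ in $v$ or in $v'$. Its integral against $\xi\otimes\xi$ is therefore zero. Expanding the exponential to order $r$, or bounding it by one, gives
\[
\iint e^{-t\|A(v-v')\|^2/2}\,d\xi(v)\,d\xi(v')\le CQ^2\min\{1,(tR^2)^{r+1}\}.
\]
By \eqref{eq:tail}, the variance of $\int f\,d\xi$ is at most $CQ^2R^{2\nu}$.

Now predict $f(x)$ by applying the weights $w_\alpha$ to the sample means at the nodes. The posterior mean does at least as well, so
\[
\sigma_n^2(x)\le CQ^2R^{2\nu}+CQ/q_{j^*}\le CQ^2D^{3\nu}\ell^{2\nu}h^{2\nu}.
\]
Together with \eqref{eq:cert}, this gives
\[
\sup_x\sigma_n^2(x)\le CD^{6r}\log^{3\nu}(nL)\,\gamma_n/n.
\]
If $h'=1$, no queries are made, and the same bound follows from \eqref{eq:cert} and $\sigma_n^2\le1$. Lemma~\ref{lem:basic}(a) completes the proof. \qed

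\subsection{Proof of Lemma~\ref{lem:hidden}, and simulation of the answers}\label{app:hidden}

Modify the algorithm so that it stops, and outputs the empty set, just before its first query outside $\X_0$. It suffices to show that the modified algorithm has $\Pr(\LL<\sqrt{\log M})\to0$.

Draw the $z_i$ independently of everything else. Condition on them, on the data, and on the random choices of the algorithm. Then $F=(f(z_i))_{i\le M}$ has a Gaussian law $N(\mu,\Sigma)$, given by the usual formulas at the realized queries. Let $K_z$ be the prior covariance of $F$. We have
\[
\E\|\mu\|^2=\E\sum_i\big(1-\sigma_n^2(z_i)\big).
\]
Since $K_z-\Sigma$ is positive semidefinite and $k\ge0$, the Frobenius norm satisfies
\[
\|\Sigma-I\|_{\mathrm F}\le\tr(K_z-\Sigma)+\sum_{i\ne j}k(z_i,z_j).
\]
Making fewer than $n$ queries only increases the posterior variance. So \eqref{eq:hidden} implies that $\|\mu\|$ and $\|\Sigma-I\|_{\mathrm F}$ tend to zero in probability.

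When $\|\Sigma-I\|_{\mathrm F}\le1/2$, the Kullback--Leibler divergence of $N(\mu,\Sigma)$ from $N(0,I)$ is at most $\frac12(\|\mu\|^2+\|\Sigma-I\|_{\mathrm F}^2)$. By Pinsker's inequality, we may replace the conditional law of $F$ by $N(0,I)$ at a cost $o(1)$ in probability.

The labels of the $z_i$ are fixed by the conditioning. Under $N(0,I)$, the points are misclassified with margin at least $\sqrt{\log M}$ independently. Each of these events has probability at least
\[
\Pr\big(N(0,1)>|\tau|+\sqrt{\log M}\big)=M^{-1/2+o(1)}.
\]
The probability that none of them occurs tends to zero. \qed

\paragraph{Simulation.} The answers to an algorithm can be generated by applying the Cholesky factor of $K+\sigma^2I$ to independent standard normals, with one new row for each query. The eigenvalues of this matrix lie in $[\sigma^2,n+\sigma^2]$. Hence the answers can be computed to polynomially many digits in polynomial time.

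An algorithm which runs for $t$ steps reads at most $t$ digits of any answer. Each answer has conditional density at most $1/\sigma$. With $t+\log_2 n+C$ digits of accuracy, all the digits read therefore agree with those of the exact answers with probability at least $0.99$. So the queries can be simulated, up to total variation $0.01$, in time polynomial in $t$, $n$ and the input length. The reductions never compute $\hat S_\tau$.

\subsection{Proof of Theorem~\ref{thm:clique}}\label{app:clique}

The following estimate uses Maurey's empirical method, as in Rudelson and Vershynin (2008).

\begin{lemma}\label{lem:maurey}
Let $a_1,\dots,a_N\in[-1,1]^D$ be independent random vectors, where $D\le N^2$. Let $\mathcal P$ be a fixed set of nonnegative vectors with coordinate sum at most one. Suppose that $\sum_r\E\ip{a_r}{p}^2\le V$ for all $p\in\mathcal P$. Then, with probability $1-o(1)$,
\[
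\sup_{p\in\mathcal P}\sum_r\ip{a_r}{p}^2\le C(V+\log^2N)\log N .
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,1]$ and put $q=\lceil32t^{-2}\log(8N)\rceil$. Consider the at most $(D+1)^q$ averages $\hat p$ of $q$ vectors from $\{0,e_1,\dots,e_D\}$. Let $Z(\hat p)$ count the indices $r$ with $|\ip{a_r}{\hat p}|\ge t/2$. Call $\hat p$ \emph{light} if $\E Z(\hat p)\le32V/t^2+1$. This property does not depend on the realized vectors.

The count is a sum of independent indicators, so $\E e^{Z}\le e^{2\E Z}$. By a union bound, with probability at least $1-1/N$ every light $\hat p$ satisfies
\begin{equation}\label{eq:count}
Z(\hat p)\le C(V+\log^2N)/t^2 .
\end{equation}

Given $p\in\mathcal P$, let $\hat p$ be the average of $q$ independent draws from $\{0,e_1,\dots,e_D\}$ with mean $p$. For each fixed $a\in[-1,1]^D$, Hoeffding's inequality gives $\Pr(|\ip{a}{\hat p-p}|>t/4)\le1/(4N)$. By this and Chebyshev's inequality, the mean of $Z(\hat p)$ over both $\hat p$ and the $a_r$ is at most $16V/t^2+1/4$. So $\hat p$ is light with probability at least $1/2$.

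For any realized vectors, $\max_r|\ip{a_r}{\hat p-p}|\le t/4$ with probability at least $3/4$. Some $\hat p$ has both properties. Hence the right side of \eqref{eq:count} bounds the number of $r$ with $|\ip{a_r}{p}|\ge t$.

Apply this to the $\Oh(\log N)$ values $t=2^{-i}\ge1/(2\sqrt N)$. The terms with $t\le|\ip{a_r}{p}|<2t$ contribute at most $C(V+\log^2N)$ for each $t$. The remaining terms contribute at most one.
\end{proof}

\paragraph{The instance.} Split the $2N$ vertices of the input graph into two fixed halves. Let $B\in\{\pm1\}^{N\times N}$ record the edges between the halves, with $+1$ for an edge. Put
\[
\omega=\lceil N^{0.4}\rceil,\qquad s=\lfloor\omega^2/10\rfloor,\qquad D=\binom N2,\qquad\rho=N^{-0.08}\le D^{-1/25}.
\]
Coordinates are indexed by unordered pairs $\{i,j\}$. Let $a_r=(B_{ri}B_{rj})_{i<j}$. The matrix $A$ has the $N$ rows $a_r/(s\lceil N^{0.19}\rceil)$, so $L\le D^2$ for large $N$. Let $\X$ be as in the theorem, and set $\X_0=\{x\in\X:\|Ax\|\le1\}$.

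\paragraph{The shape of $A\X$.} In the planted case, let $I$ and $J$ be the clique vertices among the rows and the columns. With probability $1-o(1)$, both sets have size in $[\omega/2,2\omega]$. We condition on such $I$ and $J$. In the unplanted case, set $I=J=\emptyset$.

For $r\notin I$ let $a_r'=a_r$. For $r\in I$, obtain $a_r'$ from $a_r$ by setting to zero the entries of the pairs inside $J$. Those entries of $a_r$ all equal one. Let $p=x/s$ with $x\in\X$, so that $\sum p_{ij}\le1$ and $p_{ij}\le1/s$.

For $r\notin I$, the entries of $a_r$ are orthonormal random variables. Hence $\E\ip{a'_r}{p}^2\le1/s$. For $r\in I$,
\[
\ip{a_r'}{p}=\sum_{j\notin J}\Big(\sum_{i\in J}p_{ij}\Big)B_{rj}+\sum_{\{i,j\}\cap J=\emptyset}p_{ij}B_{ri}B_{rj}.
\]
This is an orthonormal expansion. Its coefficients are nonnegative, sum to at most one, and are each at most $|J|/s$. So its second moment is at most $|J|/s$.

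Lemma~\ref{lem:maurey} therefore applies to the $a'_r$, with $V=(N+4\omega^2)/s=\Oh(N^{0.2})$. Define $v=\mathbf 1_I/\lceil N^{0.19}\rceil$, and let $t(x)\in[0,1]$ be the mass of $p$ on the pairs inside $J$. With probability $1-o(1)$,
\begin{equation}\label{eq:needle}
\|Ax-t(x)v\|\le CN^{-0.09}\sqrt{\log N}\le\rho\qquad\text{for all }x\in\X.
\end{equation}
In the unplanted case this gives $\X_0=\X$. Call a planted instance \emph{good} if $I$ and $J$ have the stated sizes and \eqref{eq:needle} holds. A good instance has $\|v\|\asymp N^{0.01}$.

\paragraph{The information gain of a good instance.} By \eqref{eq:needle}, $A\X$ is covered by at most $\|v\|/\rho+2\le N$ balls of radius $2\rho$. Assign each point of $A\X$ to one such ball.

Let $g$ be the process on $\R^N$ which, given $T$, is a centered GP with kernel $e^{-T\|y-y'\|^2/2}$. Then $g(Ax)$ has covariance $k$. If $T\rho^2\le1$, let $g_1$ be the Taylor polynomial of $g$ of degree $a-1$ at the center of the assigned ball. Otherwise let $g_1=0$.

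Given $T$, a derivative of $g$ of order $a$ in a unit direction has variance $(2a-1)!!\,T^a$. Taylor's formula gives
\[
\E(g-g_1)^2\le C_a\E\min\{1,(T\rho^2)^a\}\quad\text{on }A\X.
\]
This is at most $C_a\rho^{2a}$ for the SE kernel. By \eqref{eq:tail}, it is at most $C_a\rho^{2\nu}$ for the Mat\'ern kernel when $a>\nu$. The function $g_1$ lies in a fixed space of dimension at most $N(N+1)^{a-1}\le C_aD^{a/2}$. Lemma~\ref{lem:basic}(c) now gives \eqref{eq:gammapc}.

\paragraph{Hidden points.} In a good instance $\binom{|J|}2\ge s$ for large $N$. Let $x^*\in\X$ be the indicator of $s$ pairs inside $J$. Then $Ax^*$ agrees with $v$ on $I$, so $\|Ax^*\|\ge\|v\|$. Put $M=\lfloor\|v\|^{1/2}\rfloor$ and $z_i=(i/M)x^*$ for $1\le i\le M$.

The points $Az_i$ are at distance at least $\|v\|^{1/2}-1$ from each other and from $A\X_0$. The formula for the posterior variance gives
\[
1-\sigma_n^2(z_i)\le\sigma^{-2}\sum_tk(z_i,x_t)^2 .
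\]
Since $\kappa$ decays faster than every power and $n=D^b$ is polynomial in $N$, condition \eqref{eq:hidden} holds uniformly over good instances. Also $\sqrt{\log M}\ge c\sqrt{\log D}$.

\paragraph{The test.} Given a graph, build the instance and simulate the algorithm. Accept if some query lies outside $\X_0$. An unplanted graph is accepted with probability $o(1)$.

Suppose that, for all large $N$, the algorithm has $\LL<c\sqrt{\log D}$ with probability more than $0.1$ on every good instance. By Lemma~\ref{lem:hidden}, a planted graph is then accepted with probability at least $0.09-o(1)$. This contradicts \textbf{H1}. So for infinitely many $N$, some good instance has the property claimed in the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

\paragraph{Step 1: a convenient form of H2.} Consider systems of equations
\[
\pm s_{v_1}\pm s_{v_2}\pm s_{v_3}\pm s_{v_4}=0
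\]
in $m$ variables $s_v\in\{\pm1\}$. Repeated variables are allowed, and each variable occurs at most $\Delta$ times. Under \textbf{H2} there are constants $\Delta,\varepsilon',c_1>0$ with the following property. No randomized algorithm with time $\Oh(2^{c_1m})$ distinguishes satisfiable systems from \emph{far} systems, in which every assignment violates at least $\varepsilon'm$ equations.

This follows from standard reductions of linear size. Write NAE for the constraint that its arguments are not all equal.
\begin{itemize}
\item Replace each clause $(a,b,c)$ by $\mathrm{NAE}(a,b,w)$ and $\mathrm{NAE}(-w,c,o)$. Here $w$ is a fresh variable, and $o$ is one global variable which plays the role of ``false''. The least number of violated constraints is unchanged.
\item Bound the occurrences by the expander replacement of Papadimitriou and Yannakakis (1991). Each occurrence gets its own copy of the variable, and the copies are joined by equalities along a constant-degree expander. This preserves satisfiability and a constant gap. The equality $a=b$ is $\mathrm{NAE}(a,a,-b)$.
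\item Replace $\mathrm{NAE}(a,b,c)$ by $a+b+c+w'=0$, where $w'$ is fresh.
\end{itemize}

\paragraph{Step 2: a gadget.} For $u\in\{\pm1\}^3$, let $\pi(u)$ be the product of its entries. Call a vector in $\R^{12}$ \emph{balanced} if it consists of four blocks $u_1,\dots,u_4\in\{\pm1\}^3$ with $\sum_j\pi(u_j)=0$.

\begin{lemma}\label{lem:gadget}
There are a rational $12\times q$ matrix $B$ and $\varepsilon_0\in(0,1]$ with the following properties. Every balanced vector equals $B\xi$ for some $\xi\in\{\pm1\}^q$. For every $\xi\in\{\pm1\}^q$, either $B\xi$ is balanced or $\|B\xi\|^2\le12-\varepsilon_0$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the $192$ vectors in $\mathbb Z^6$ with one entry $\pm2$, five entries $\pm1$, and a negative product of entries. Fix $v\in\{\pm1\}^6$. Each $\ip av$ with $a\in\mathcal G$ is odd, and hence nonzero.

The entrywise products $a\circ v$ form a set which is invariant under permutations of the coordinates. So $\sum_a\sign\ip av\,(a\circ v)$ is a constant vector. The sum of its coordinates is
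\[
\sum_{a\in\mathcal G}|\ip av|=12\sum_j\binom5j|7-2j| ,
\]
where $j$ runs over the even values if $\prod_iv_i=-1$, and over the odd values otherwise. The sum over $j$ is $7+30+5=42$ in the first case and $25+10+3=38$ in the second. Thus
\[
\sum_{a\in\mathcal G}\sign\ip av\,a=
\begin{cases}84\,v&\text{if }\prod_iv_i=-1,\\ 76\,v&\text{otherwise.}\end{cases}
\]

Let the columns of $B_0$ be the vectors of $\mathcal G$, placed on each of the six pairs of blocks. For $u\in\{\pm1\}^{12}$, let $e(u)$ be the number of pairs of blocks on which $\pi$ differs. Then $e(u)\le4$, with equality exactly when $u$ is balanced. Over sign vectors $\zeta$, the integer $\ip u{B_0\zeta}$ has a unique maximizer, and the maximum is
\[
504\,e(u)+456\,(6-e(u))\le12\cdot244 .
\]
If $u$ is balanced, each block differs from two others and agrees with one. The maximizer then gives $B_0\zeta=(2\cdot84+76)u=244u$. Every other pair $(u,\zeta)$ has $\ip u{B_0\zeta}\le12\cdot244-1$. For those pairs and a large enough integer $\lambda$,
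\[
\|\lambda u+B_0\zeta\|^2\le12\lambda^2+2\lambda(12\cdot244-1)+C<12(\lambda+244)^2 .
\]
There are finitely many pairs, so $B=[\lambda I,\ B_0]/(\lambda+244)$ has the required properties.
\end{proof}

\paragraph{Step 3: encoding a system.} We define a linear map $Y$ from $[-1,1]^D$ to $\R^d$, where $d=3m$. It has one block $Y_v\in\R^3$ for each variable $v$.

Each equation gets $q$ coordinates $\xi_e$ of the cube. The $j$th block of $B\xi_e$, multiplied by the $j$th sign in the equation, is a \emph{vote} for the $j$th variable of the equation. A variable with fewer than $\Delta$ occurrences gets additional votes, each made of three fresh coordinates of the cube, until it has $\Delta$ votes. The block $Y_v$ is the average of the votes for $v$. We have $d\le D\le Cm$. The rows and columns of $Y$ have bounded $\ell_1$ norms, so $\|Y\|_{\mathrm{op}}\le C$.

At a vertex $\xi$ of the cube,
\[
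\Delta\|Y\xi\|^2=\sum_v\sum_{w\text{ a vote for }v}\|w\|^2-\sum_v\sum_{w\text{ a vote for }v}\|w-Y_v\|^2 .
\]
The first sum is at most $\Delta d$. Assign $s_v=\pi(\sign Y_v)$, with $\sign0=1$, and consider an equation violated by this assignment. If $B\xi_e$ is not balanced, the first sum loses at least $\varepsilon_0$. If it is balanced, one of its four votes differs from the corresponding $\sign Y_v$, since otherwise $\pi(-w)=-\pi(w)$ shows that the equation holds. That vote contributes at least one to the second sum.

Put $\varepsilon_1=\min\{1/2,\ \varepsilon_0\varepsilon'/(3\Delta)\}$. The squared norm is convex, so its bounds at the vertices extend to the whole cube. We obtain:
\begin{itemize}
\item For every system, $\|Y\xi\|^2\le d$ on the cube.
\item For a far system, $\|Y\xi\|^2\le(1-\varepsilon_1)d$ on the cube.
\item If $s$ is a satisfying assignment, the image of the cube contains
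\[
\mathcal U=\{u\in\{\pm1\}^d:\pi(u_v)=s_v\text{ for all }v\}.
\]
Indeed, Lemma~\ref{lem:gadget} lets us make every vote for $v$ equal to $u_v$.
\end{itemize}

\paragraph{Step 4: the instance.} Let $\theta$ be a small constant which is the square of a rational. How small it must be depends only on the constants above and on the exponent in the running time of the algorithm. Constants in $\Omega(\cdot)$ may depend on $\theta$. Define
\[
y(x)=\sqrt\theta\,Y(2x-\mathbf 1),\qquad A=2\sqrt\theta\,Y,\qquad W=\theta d,\qquad H=W\log(e/\theta),\qquad g=\varepsilon_1^2/32 .
\]
Let $n$ be an integer within a factor two of $e^{H+2gW}$, and set
\[
\X_0=\{x\in[0,1]^D:\|y(x)\|^2\le(1-\varepsilon_1)W\}.
\]
For small $\theta$ and large $m$ we have $\|A\|_{\mathrm{op}}\le1$ and $e^{\Omega(D)}\le n\le e^D$. For a far system, $\X_0=\X$.

The kernel has the expansion
\[
k(x,x')=\sum_{\alpha\in\mathbb Z_{\ge0}^d}\phi_\alpha(y(x))\,\phi_\alpha(y(x')),\qquad
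\phi_\alpha(y)=e^{-\|y\|^2/2}\frac{y^\alpha}{\sqrt{\alpha!}} .
\]
Thus $f$ is a combination of these features with independent standard normal coefficients. Note that $P_y(\alpha)=\phi_\alpha(y)^2$ is a product of Poisson laws with means $y_i^2$. Under $P_y$, the degree $|\alpha|$ is Poisson with mean $\|y\|^2$.

\paragraph{Step 5: the information gain is small.} Keep the features of degree at most $J=\lfloor(1+\theta)W\rfloor$. Their number is $\binom{d+J}{J}\le(e(1+d/J))^J$. The last expression increases with $J$. For small $\theta$, its logarithm is therefore at most
\[
(1+\theta)W\log\big(e(1+1/\theta)\big)\le H+gW .
\]
Since $\|y(x)\|^2\le W$ on $\X$, the omitted variance is at most $\Pr(\mathrm{Poi}(W)>(1+\theta)W)\le e^{-\theta^2W/3}$. By Lemma~\ref{lem:basic}(c),
\[
\gamma_n/n\le C\big(e^{-gW}\log(2n)+e^{-\theta^2W/3}\big)\le n^{-\Omega(1)} .
\]

\paragraph{Step 6: short queries reveal almost nothing on $\mathcal U$.} Suppose the system is satisfiable. Fix a satisfying assignment $s$, and let $u$ be uniform on $\mathcal U$. The law $P_*=P_{\sqrt\theta u}$ does not depend on $u$. It makes all $d$ exponents independent Poisson variables with mean $\theta$.

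Define the \emph{type} $\chi(\alpha)\in\{0,1,2,3\}^m$ as follows. Set $\chi_v=0$ if the three exponents in block $v$ have the same parity. Otherwise, $\chi_v$ is the position of the exponent whose parity differs from the other two.

On $\mathcal U$, the monomial $u_v^{\alpha_v}$ is constant if $\chi_v=0$. If $\chi_v=i\ne0$, it is a fixed sign times $u_{v,i}$. The variables $1,u_{v,1},u_{v,2},u_{v,3}$ are orthonormal, and different blocks are independent. Hence
\begin{equation}\label{eq:orth}
\E[u^\alpha u^{\alpha'}]=0\qquad\text{whenever }\chi(\alpha)\ne\chi(\alpha').
\end{equation}

Under $P_*$, an exponent is odd with probability $p_1=(1-e^{-2\theta})/2$. So the $\chi_v$ are independent, and each nonzero value has probability
\[
p=p_1(1-p_1)^2+p_1^2(1-p_1)=\tfrac14(1-e^{-4\theta})\in[\theta-2\theta^2,\theta].
\]
Let $\mathcal T$ be the set of $\alpha$ whose type has at least $j=(1-3\theta)W$ nonzero entries. We need three estimates, each valid for small $\theta$.
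\begin{itemize}
\item Under $P_*$, the number of nonzero entries is binomial with $m$ trials and mean $dp\ge(1-2\theta)W$. Hoeffding's inequality gives $P_*(\mathcal T)\ge1-e^{-\Omega(m)}$.

\item Since $p\le1-3p$, each type $\chi$ occurring in $\mathcal T$ satisfies
\[
P_*(\chi)\le p^j(1-3p)^{m-j}\le\exp\big(-(1-3\theta)W\log(1/\theta)-(1-5\theta)W\big)\le e^{-H+gW}.
\]

\item Every $\alpha\in\mathcal T$ has $|\alpha|\ge j\ge(1-\varepsilon_1/2)W$. Apply the bound $\Pr(\mathrm{Poi}(\lambda)\ge\lambda+t)\le e^{-t^2/(2(\lambda+t))}$ with $\lambda=(1-\varepsilon_1)W$ and $t=\varepsilon_1W/2$. For every $x\in\X_0$, this gives
\[
P_{y(x)}(\mathcal T)\le e^{-\varepsilon_1^2W/8}=e^{-4gW}.
\]
\end{itemize}

Let $\psi_u$ be the feature vector $\phi(\sqrt\theta u)$ with its coordinates outside $\mathcal T$ set to zero. Fix $x\in\X_0$ and write $y=y(x)$. Split the sum $\ip{\psi_u}{\phi(y)}$ according to type. By \eqref{eq:orth}, the cross terms in its square have mean zero. The Cauchy--Schwarz inequality within each type then gives
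\begin{equation}\label{eq:small}
\E\ip{\psi_u}{\phi(y)}^2\le\sum_{\chi\in\chi(\mathcal T)}P_*(\chi)P_y(\chi)\le e^{-H-3gW}.
\end{equation}

For queries $x_1,\dots,x_n\in\X_0$, put $\Lambda=I+\sigma^{-2}\sum_t\phi(y(x_t))\phi(y(x_t))^\top$. The posterior variance at a point with feature vector $\phi$ is $\ip\phi{\Lambda^{-1}\phi}$. This is at least $2\ip\psi\phi-\ip\psi{\Lambda\psi}$ for every $\psi$. Choose $z_u\in\X$ with $y(z_u)=\sqrt\theta u$, and take $\psi=\psi_u$. Then
\[
\sigma_n^2(z_u)\ge P_*(\mathcal T)-\sigma^{-2}\sum_t\ip{\psi_u}{\phi(y(x_t))}^2 .
\]
By \eqref{eq:small} and $n\le2e^{H+2gW}$,
\[
\E\big[1-\sigma_n^2(z_u)\big]\le e^{-\Omega(m)}+2\sigma^{-2}e^{-gW}\le e^{-\Omega(m)}.
\]

Two independent elements $u,u'$ of $\mathcal U$ agree on a given block with probability $1/4$. Otherwise they differ in exactly two of its coordinates. Hence
\[
\E\,k(z_u,z_{u'})=\big(\tfrac14+\tfrac34e^{-4\theta}\big)^m=e^{-\Omega(m)}.
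\]
It follows that $M=\lceil e^{c_2m}\rceil$ independent copies of $z_u$ satisfy \eqref{eq:hidden}, for a small enough $c_2>0$. The convergence is uniform over satisfiable systems.

\paragraph{Step 7: the decision procedure.} Given a system, build the instance and simulate the algorithm. Answer ``satisfiable'' if some query lies outside $\X_0$. This never happens for a far system.

The procedure takes time $2^{o(m)}n^b$, where $b$ depends only on the algorithm. Since $\log n\le1+3m\theta(\log(e/\theta)+1)$, we can fix $\theta$ so small that this time is $\Oh(2^{c_1m})$.

Suppose that the algorithm has $\LL<\sqrt{\log M}$ with probability more than $0.1$ on all but finitely many satisfiable systems. By Lemma~\ref{lem:hidden}, the procedure accepts every large satisfiable system with probability at least $0.05$. A constant number of repetitions then contradicts Step~1.

Hence there are infinitely many satisfiable systems on which $\LL\ge\sqrt{c_2m}$ with probability at least $0.9$. Since $D\le Cm$, this and Steps~4 and~5 prove the theorem for a small enough $c_*>0$. \qed

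\end{document}
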